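\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sn}{sn}\DeclareMathOperator{\cn}{cn}\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\tG}{\widetilde G}

\begin{document}

\title{Cut Time in Hermitian Sub-Riemannian and Riemannian Problems on the Group of Motions of the Complex Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study length minimization on $\mathrm{SE}(2,\C)$, the six-dimensional Lie group that has both $\mathrm{SH}(2)$ and $\mathrm{SE}(2)$ as real forms. The metric is left-invariant and Hermitian. It is defined either on a complex contact distribution or on the whole tangent bundle. The Hamiltonian system separates into two pendulums, one from each real form, and the reflections of the two pendulums act independently. We find the cut time of every geodesic of every such metric, on the group and on its universal cover. It is the least of three times: the period of the first pendulum, the root of an explicit equation that couples the two pendulums, and, on the group itself, the time of a half-turn. As a consequence the cut locus lies in three explicit hypersurfaces, and all metric lines are determined. The proof of optimality rests on a monotonicity property of the distance and does not require the Jacobian of the exponential mapping.
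\end{abstract}

\section{Introduction}

A left-invariant sub-Riemannian problem on a Lie group is solved when one knows, for each geodesic, the time at which it stops being shortest \cite{ABB}. This time, the cut time, has been found for the Killing structures on the three-dimensional simple groups \cite{BR}, for the group $\mathrm{SE}(2)$ of Euclidean motions \cite{MS,S1,S2}, for the group $\mathrm{SH}(2)$ of pseudo-Euclidean motions \cite{BSB1,BSB2}, and for the Engel and Cartan groups \cite{AS,AH}. The Riemannian problem on $\mathrm{Sol}=\mathrm{SH}(2)$ was solved in \cite{CS}. For the non-unimodular solvable groups in the classification \cite{AB}, an upper bound is proved in \cite{DGNQ}. In each of these problems the vertical subsystem has one degree of freedom.

Butt, Sachkov and Bhatti \cite{BSB1} observed that the problems on $\mathrm{SH}(2)$ and $\mathrm{SE}(2)$ lead to the same pendulum and the same elliptic coordinates. They closed their paper by asking whether a symmetry lies behind this analogy. We show that the two problems are the two halves of a single integrable problem, and we solve that problem. Its state space is the group $\mathrm{SE}(2,\C)$, obtained by allowing complex entries in the matrices of $\mathrm{SH}(2)$. The universal cover of this group is the group underlying the Nakamura manifolds \cite{N}. The complex angle of rotation has a real part, which moves as in $\mathrm{SH}(2)$, and an imaginary part, which moves as in $\mathrm{SE}(2)$.

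The main result is Theorem \ref{thm:main}. It gives the cut time of all geodesics for all left-invariant Hermitian metrics on this group, both sub-Riemannian, with growth vector $(4,6)$, and Riemannian. Metrics that are not Hermitian are not considered. The vertical subsystem now has two degrees of freedom, and the answer is not simply the smaller of the two known cut times. The Maxwell equation of $\mathrm{SE}(2)$ acquires a term that depends on the phase of the other pendulum, and some geodesics of $\mathrm{SH}(2)$ lose optimality earlier than they do inside $\mathrm{SH}(2)$. To our knowledge the cut time was not known for any of these metrics.

Several tools are taken from earlier work. The functions $R_1,R_2$, the reflections, and the parametrization from the midpoint come from \cite{MS,BSB1}. The elimination of controls by a Gram matrix is classical, and its probabilistic form is used for solvable groups in \cite{BC}. Upper bounds on the cut time by a period appear in \cite{CS,BLP,DGNQ}. Proposition \ref{prop:add} is a form of the addition theorem for elliptic functions. Separation of variables also governs the cut locus of the ellipsoid \cite{IK}. The lower bound on the cut time is not obtained by Hadamard's theorem, as it is in \cite{S2,BSB2}. We show instead that, in suitable quadratic coordinates, the distance is monotone along a fixed Lorentzian cone. This is a domain-of-dependence argument for a Hamilton--Jacobi equation, and it reduces optimality to two problems in one variable. The proofs do not use the known syntheses on $\mathrm{SE}(2)$ and $\mathrm{SH}(2)$.

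Section 2 fixes the terminology and Section 3 states the problem. Section 4 separates the Hamiltonian system, and Section 5 computes the endpoints of extremal trajectories. Section 6 treats the reflections and the upper bound on the cut time. Sections 7 and 8 prepare the lower bound. The main theorem and its consequences are in Section 9, and Sections 10 and 11 contain open questions and the conclusion.

\section{Sub-Riemannian Geometry}

Let $\Delta$ be a bracket generating distribution with an inner product. The Riemannian case, where $\Delta$ is the whole tangent bundle, is included. The distance $\dist$ is the infimum of the lengths of horizontal curves. A \emph{minimizer} is a horizontal curve of constant speed that realizes the distance between its endpoints. A \emph{geodesic} is a normal extremal trajectory. The \emph{cut time} $t_{\rm cut}$ of a unit speed geodesic is the supremum of the lengths of its minimizing initial arcs. The \emph{cut locus} consists of the points reached from the identity at finite cut times.

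In our problems every minimizer is analytic (Theorem \ref{thm:pmp}). This has two standard consequences. A curve with a corner is not a minimizer. A proper initial arc of a minimizer is the only minimizer between its endpoints.

\section{Problem Statement}

\subsection{The Group $\mathrm{SE}(2,\C)$}

Let
\[
G=\mathrm{SE}(2,\C)=\left\{\begin{pmatrix}\cosh z&\sinh z&x\\ \sinh z&\cosh z&y\\0&0&1\end{pmatrix}\ \Big|\ x,y\in\C,\ z\in\C/2\pi i\Z\right\},
\]
and let $\tG$ be its universal cover, on which $z\in\C$. The elements with real $x,y,z$ form $\mathrm{SH}(2)$. The elements with real $x$ and imaginary $y,z$ form $\mathrm{SE}(2)$. A left-invariant holomorphic frame is
\[
f_1=\cosh z\,\partial_x+\sinh z\,\partial_y,\qquad f_0=\sinh z\,\partial_x+\cosh z\,\partial_y,\qquad f_2=\partial_z .
\]

\subsection{Hermitian Problems on $\mathrm{SE}(2,\C)$}

Fix $\omega\in[0,1]$ and put $\gamma=(1-\omega^2)/2$. We consider the problem
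\begin{equation}\label{problem}
\dot q=\sqrt{1-\gamma}\,u_1f_1+\sqrt\gamma\,u_0f_0+u_2f_2,\qquad u\in\C^3,\qquad \int|u|^2\to\min ,
\end{equation}
with fixed endpoints. It is sub-Riemannian for $\omega=1$ and Riemannian for $\omega<1$.

\begin{proposition}\label{prop:class}
Up to an automorphism and a constant factor, every left-invariant Hermitian metric on a bracket generating complex distribution on $G$ or $\tG$ is one of the metrics (\ref{problem}).
\end{proposition}

\begin{proof}
Let $\mathfrak n$ be the abelian ideal spanned by $f_0,f_1$. The orthogonal complement of $\Delta\cap\mathfrak n$ in $\Delta$ is spanned by a vector in $f_2+\mathfrak n$. This vector is conjugate to $f_2$, because $\operatorname{ad}f_2$ is invertible on $\mathfrak n$. Scale the metric so that $|f_2|=1$.

The metric on $\Delta\cap\mathfrak n$ is described by a nonnegative Hermitian form on $\mathfrak n^*$. In the eigenbasis $(f_1\pm f_0)/2$ of $\operatorname{ad}f_2$ its diagonal entries are positive, since $\Delta$ is bracket generating. Rescaling the two eigenvectors by complex numbers is an automorphism. It makes the diagonal entries equal to $1$ and the off-diagonal entry equal to some $\omega^2\in[0,1]$.
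\end{proof}

\subsection{Controllability and Existence of Solutions}

Since $[f_2,f_1]=f_0$, the system has full rank. A left-invariant structure of full rank is complete, its distance is continuous, and any two points are joined by a minimizer \cite{ABB}. Until Section 9 we work on $\tG$, and in Sections 5--8 we assume $\omega>0$.

\section{Pontryagin Maximum Principle for the Hermitian Problems}

\subsection{The Reduced Functional}

Parametrize a curve from $\mathrm{Id}$ to $q=(x,y,z)$ by $s\in[-t,t]$, and translate it on the left by $(0,0,-z/2)$. It then joins $(0,0,-z/2)$ to $(R_2,R_1,z/2)$, where
\[
R_1=y\cosh\tfrac z2-x\sinh\tfrac z2,\qquad R_2=x\cosh\tfrac z2-y\sinh\tfrac z2,\qquad R=(R_1,R_2)^T .
\]
Let $\zeta(s)=\xi(s)+i\eta(s)$ be its third coordinate, so that $\zeta(\pm t)=\pm z/2$. Put $\Gamma=(\sinh\zeta,\cosh\zeta)^T$ and $\Gamma'=(\cosh\zeta,\sinh\zeta)^T$. Then $R=\int(\sqrt{1-\gamma}\,u_1\Gamma+\sqrt\gamma\,u_0\Gamma')\,ds$. For given $\zeta$ this constraint is linear, with Gram matrix $C=\int_{-t}^tQ(\zeta)\,ds$, where
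\begin{equation}\label{Q}
Q=(1-\gamma)\Gamma\Gamma^*+\gamma\Gamma'\Gamma'^*
=\frac12\begin{pmatrix}\cosh2\xi-\omega^2\cos2\eta&\sinh2\xi+i\omega^2\sin2\eta\\ \sinh2\xi-i\omega^2\sin2\eta&\cosh2\xi+\omega^2\cos2\eta\end{pmatrix}.
\end{equation}
The matrix $C$ is positive definite unless $\omega=1$ and $\zeta$ is constant. The least energy of a curve with the given $\zeta$ is
\begin{equation}\label{E}
E=\int_{-t}^t|\dot\zeta|^2ds+R^*C^{-1}R ,
\end{equation}
and
\begin{equation}\label{K}
R^*C^{-1}R=\frac{C_{22}|R_1|^2+C_{11}|R_2|^2-2\re C_{12}\re(R_1\bar R_2)-2\im C_{12}\im(R_1\bar R_2)}{\det C}.
\end{equation}
Note that $\xi$ and $\eta$ enter $Q$ additively.

\subsection{Extremal Trajectories}

The normal extremals of the maximum principle are described by a constant vector $p\in\C^2$ and the equations
\begin{equation}\label{ham}
\ddot\zeta=-\tfrac12\nabla V,\qquad \tfrac{d}{ds}(y,x)^T=Q(\zeta)p,\qquad V=p^*Q(\zeta)p .
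\end{equation}
Thus $R=Cp$, and the squared speed is $|\dot\zeta|^2+V$. The number $\mu=|p_1^2-p_2^2|^{1/2}$ does not change under left translations.

\begin{theorem}\label{thm:pmp}
Every minimizer is a geodesic (\ref{ham}), and it determines $p$. If $\mu=0$, then $\eta$ is linear in $s$. If $\mu\ne0$, rescale time so that $\mu=1$, and write $\bar p=e^{i\phi}(\cosh\zeta_0,\sinh\zeta_0)^T$ with $\zeta_0=\xi_0+i\eta_0$. Then $\chi=\xi+\xi_0$ and $\theta=\eta+\eta_0$ satisfy
\begin{equation}\label{pend}
V=\sinh^2\chi+\omega^2\sin^2\theta+\gamma,\qquad \ddot\chi=-\sinh\chi\cosh\chi,\qquad\ddot\theta=-\omega^2\sin\theta\cos\theta .
\end{equation}
\end{theorem}

\begin{proof}
If $C$ is invertible, (\ref{ham}) is the Euler--Lagrange equation of (\ref{E}), with $p=C^{-1}R$. Otherwise $\zeta\equiv0$ and $u_1$ is constant, and (\ref{ham}) holds exactly for $p=(0,u_1)^T$.

Next, $V=(1-\gamma)|f|^2+\gamma|f'|^2$ with $f(\zeta)=\bar p_1\sinh\zeta+\bar p_2\cosh\zeta$. For $\mu=0$ the function $f$ is a multiple of $e^{\pm\zeta}$, so $V$ does not depend on $\eta$. For $\mu=1$ we have $f=e^{i\phi}\sinh(\zeta+\zeta_0)$, which gives (\ref{pend}).
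\end{proof}

For $\omega=1$, the equation for $\chi$ describes the geodesics of $\mathrm{SH}(2)$ and the equation for $\theta$ describes those of $\mathrm{SE}(2)$. Whenever $\mu\neq0$ we use the time scale with $\mu=1$ and call it \emph{normalized time}. For a unit speed geodesic, normalized time is $\mu$ times arc length. The energies of the two pendulums are
\[
a=\dot\chi^2+\sinh^2\chi,\qquad b=\dot\theta^2+\omega^2\sin^2\theta ,
\]
and a segment of normalized duration $T=2t$ has length $2t\sqrt{a+b+\gamma}$.

\section{Parametrization of Extremal Trajectories}

\subsection{Decomposition of the Set of Extremals}

The substitution $\sinh\chi=\sqrt a\sin\varphi$ shows that $\chi$ has period
\begin{equation}\label{Th}
T_h=4\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1+a\sin^2\varphi}}\le2\pi .
\end{equation}
We also use this formula for $a=0$. The angle $\theta$ rotates if $b>\omega^2$. If $b<\omega^2$ it oscillates with period $T_e=4K(k)/\omega\ge2\pi$, where $k=\sqrt b/\omega$.

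Let $\chi_*,\theta_*$ be the odd solutions of (\ref{pend}), with initial velocities $\sqrt a$ and $\sqrt b$. Put
\[
X=\sinh^2\chi_*,\qquad Y=\omega^2\sin^2\theta_*,\qquad n=\frac{\dot\chi_*}{\sinh2\chi_*},\qquad \nu=\frac1m=\frac{\dot\theta_*}{\omega^2\sin2\theta_*}.
\]
For $b<\omega^2$ we have, in Jacobi functions of modulus $k$,
\begin{equation}\label{jac}
Y(s)=b\sn^2\omega s,\qquad m(s)=2\omega\,\frac{\sn\omega s\,\dn\omega s}{\cn\omega s},
\end{equation}
and this defines $m$ for $b=0$ too. For a segment on $[-t,t]$, the symbols $X,Y,n,\nu,m$ without argument denote the values at $s=t$.

We call a segment \emph{regular} if
\[
\mu\ne0,\qquad 2t<T_h,\qquad \re z\neq0,\qquad \im z\notin\pi\Z .
\]
For a regular segment $t<\pi$, so $\chi_*(t)>0$ and $\theta_*(t)>0$. There is an integer $j\ge0$ such that $|\im z|/2$ and $\theta_*(t)$ both lie in $(j\pi/2,(j+1)\pi/2)$. Indeed, $j=0$ if $b\le\omega^2$, and a rotating pendulum advances by $\pi$ in a time that does not depend on its phase. In particular $n$ and $\nu$ are finite.

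\subsection{Integration of the Vertical Subsystem}

Denote even and odd parts by superscripts $+$ and $-$. Then $\xi_0=\chi^+(t)$, $\eta_0=\theta^+(t)$ and $z/2=\chi^-(t)+i\theta^-(t)$. Put
\[
d_h=\dot\chi(-t)-\dot\chi(t),\qquad d_e=\dot\theta(-t)-\dot\theta(t),\qquad X_0=\sinh^2\tfrac{\re z}2,\qquad Y_0=\omega^2\sin^2\tfrac{\im z}2 .
\]

\begin{proposition}\label{prop:add}
There are real numbers $\alpha,\beta$ such that
\begin{align*}
X&=X_0+\alpha^2,& Y&=Y_0+\beta^2,\\
d_h&=2\alpha\cosh\xi_0,& d_e&=2\beta\cos\eta_0,\\
\sinh\xi_0&=2\alpha n,& \sin\eta_0&=2\beta\nu,\\
\int_{-t}^t\sinh^2\chi&=2\int_0^tX+2\alpha\sinh\xi_0,& \int_{-t}^t\omega^2\sin^2\theta&=2\int_0^tY+2\beta\sin\eta_0 .
\end{align*}
At a pole of $n$ or $\nu$, the third line is read after clearing denominators.
\end{proposition}

\begin{proof}
By continuity it is enough to treat generic solutions. Put $S=\sinh\chi^+$, $D=\sinh\chi^-$, $\alpha=-\dot\chi^+/\cosh\chi^+$ and $U=D^2+\alpha^2$, all as functions of $s$. The equation for $\chi$ gives $\dot\alpha=S(1+2D^2+\alpha^2)$. The difference and the sum of the energy equations at $\pm s$ give
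\[
2\alpha\dot\chi^-=S\sinh2\chi^-,\qquad a-U=(\dot\chi^-)^2+S^2(1+2D^2+\alpha^2).
\]
With $M=2\alpha/S=\sinh2\chi^-/\dot\chi^-$ it follows that
\[
\dot U=M(a-U),\qquad M^2(a-U)=4U(1+U).
\]
So $U$ is a nonconstant analytic solution of $\dot U^2=4U(1+U)(a-U)$ with $U(0)=0$. Hence $U=X$, and $M=\dot X/(a-X)=1/n$. Finally,
\[
2U+2\tfrac{d}{ds}(\alpha S)=2(D^2+S^2+2S^2D^2)=\sinh^2\chi(s)+\sinh^2\chi(-s).
\]
This proves the left column. The same computation applied to the solution $\chi(s)=i\theta(s/\omega)$ proves the right column.
\end{proof}

\subsection{Integration of the Horizontal Subsystem}

Put
\[
c=2\int_0^t(X+Y+\gamma)\,ds,\qquad \hat c=c+2\alpha\sinh\xi_0,\qquad A_1=c\cos\eta_0,\qquad A_2=c\sin\eta_0+2\beta .
\]

\begin{theorem}\label{thm:end}
Up to a common factor of modulus one, a geodesic segment with $\mu=1$ ends at
\begin{equation}\label{R}
\begin{aligned}
R_1&=A_1\cosh\xi_0+i(A_2\sinh\xi_0-2\alpha\sin\eta_0),\\
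R_2&=2\alpha\cos\eta_0-A_1\sinh\xi_0-iA_2\cosh\xi_0 .
\end{aligned}
\end{equation}
If $\nu$ is finite, then
\begin{equation}\label{Im}
\im(R_1\bar R_2)=d_e\big[\hat c+\nu(\hat c^2-d_h^2)\big].
\end{equation}
\end{theorem}

\begin{proof}
Take $\phi=0$. Multiply $R=Cp$ by the rows $(\cosh\zeta_0,\sinh\zeta_0)$ and $(\sinh\zeta_0,\cosh\zeta_0)$. This gives
\begin{align*}
R_1\cosh\zeta_0+R_2\sinh\zeta_0&=\int V=c+2\alpha\sinh\xi_0+2\beta\sin\eta_0,\\
R_1\sinh\zeta_0+R_2\cosh\zeta_0&=\tfrac12\int(\sinh2\chi-i\omega^2\sin2\theta)=d_h-id_e .
\end{align*}
Solving for $R$ and using Proposition \ref{prop:add}, we get (\ref{R}). From (\ref{R}),
\[
\im(R_1\bar R_2)=\cos\eta_0\big[2\beta\hat c+\sin\eta_0\,(c^2+4\alpha c\sinh\xi_0-4\alpha^2)\big].
\]
The expression in round brackets equals $\hat c^2-d_h^2$, and $\sin\eta_0=2\beta\nu$.
\end{proof}

\section{Discrete Symmetries and Maxwell Strata}

\subsection{Reflections}

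By (\ref{Q}), the matrix $C$ depends only on the distribution of the values of $\xi$ and on the distribution of the values of $e^{2i\eta}$. Therefore each of $\xi$ and $\eta$ can be reflected while the other is left unchanged.
\begin{enumerate}
\item[(i)] Reversing the time of $\xi$ on an interval at whose ends $\xi$ has equal values changes neither $C$ nor $E$.
\item[(ii)] The reflection $\xi(s)\mapsto-\xi(-s)$ keeps the endpoints of $\zeta$ and changes only the sign of $\re C_{12}$.
\item[(iii)] The reflection $\eta(s)\mapsto-\eta(-s)$ keeps the endpoints of $\zeta$ and changes only the sign of $\im C_{12}$.
\item[(iv)] The reflections $\xi(s)\mapsto\xi(-s)$ and $\eta(s)\mapsto\eta(-s)$ keep $C$, and change the sign of $\re z$ and of $\im z$ respectively.
\end{enumerate}

\subsection{The Maxwell Time of the Second Pendulum}

Consider a nonconstant geodesic with $\mu=1$ and $b<\omega^2$, parametrized now from time $0$. For its initial arc of duration $T$,
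\[
\hat c(T)=\int_0^T\sinh^2\chi+2\int_0^{T/2}Y+\gamma T>0,\qquad d_h(T)=\int_0^T\sinh\chi\cosh\chi .
\]
Define
\begin{equation}\label{Phi}
\Phi(T)=\hat c(T)-\frac{d_h(T)^2}{\hat c(T)}+m(T/2).
\end{equation}
This function does not depend on the phase of $\theta$. By (\ref{Im}), $\im(R_1\bar R_2)$ vanishes at the zeros of $\Phi$ in $(T_e/2,T_e)$.

\begin{proposition}\label{prop:root}
The function $\Phi$ tends to $-\infty$ as $T\downarrow T_e/2$. It has at most one zero in $(T_e/2,T_e)$, and $\Phi'>0$ at this zero.
\end{proposition}

\begin{proof}
On this interval $m(T/2)<0$, and $m(T/2)\to-\infty$ at the left end. We have $\dot m=2\omega^2-4Y+m^2/2$. With $\rho=d_h/\hat c$, $\chi=\chi(T)$ and $Y=Y(T/2)$, differentiation gives
\[
\Phi'=(\rho\cosh\chi-\sinh\chi)^2+(1-\rho^2)(1-\gamma-Y)+m^2/4 .
\]
At a zero of $\Phi$ we have $\hat c(1-\rho^2)=-m>0$. Also $Y\le\omega^2\le1-\gamma$. So $\Phi'>0$ at every zero.
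\end{proof}

Let $T_*$ be this zero. Put $T_*=+\infty$ if there is no zero, or if $b\ge\omega^2$.

\subsection{Upper Bound on the Cut Time}

\begin{proposition}\label{prop:upper}
A minimizer with $\mu\ne0$ has normalized duration $T\le\min(T_h,T_*)$.
\end{proposition}

\begin{proof}
Suppose $a>0$ and $T>T_h$. Apply (i) to an interior interval of length $T_h$ at whose ends $\dot\xi\ne0$. The new curve has the same endpoints and energy, and it has a corner. So the geodesic is not a minimizer.

Suppose $b>0$ and $T>T_*$, and consider the initial arc of duration $T_*$. At its endpoint $\im(R_1\bar R_2)=0$. By (iii) and (\ref{K}) there is a curve with the same endpoints and energy, and it differs from the arc unless $\eta$ is odd. So the geodesic is not a minimizer, except possibly when $\theta(T_*/2)\in\pi\Z$. For given $\chi$ and $b$, this excludes two phases of $\theta$ in each period.

Thus the proposition holds outside a null set of initial covectors, to which we add the covectors with $\mu=0$. The endpoints of the corresponding geodesics, parametrized by $[0,1]$, form a null set in $\tG$.

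Now take a proper initial arc of an arbitrary minimizer with $\mu\neq0$, and approximate its endpoint by points outside this null set. Parametrize the minimizers to these points by $[0,1]$. They satisfy $\mu\le\min(T_h,T_*)\le2\pi$. Their speeds are bounded, so $\dot\zeta(0)$ and $p_2$, computed at $\mathrm{Id}$, are bounded. Since $\mu^2=|p_1^2-p_2^2|$, the number $p_1$ is bounded too. A subsequence of the covectors converges to the covector of a minimizer, which must be the given arc. The inequality passes to the limit, because $T_h$ is continuous and a finite $T_*$ is a simple zero of $\Phi$.
\end{proof}

\section{Monotonicity of the Distance}

In this section $\eta$ is an arbitrary fixed $H^1$ path with $\eta(t)=-\eta(-t)\ne0$. Then $\det C$ is bounded below by a positive constant, uniformly in $\xi$. Let $E_\eta$ be the minimum of (\ref{E}) over $\xi$, for given $\delta=\re z$ and $R$. It is attained and is continuous in $(\delta,R)$. By (ii), (iv) and (\ref{K}), it depends only on $X_0=\sinh^2(\delta/2)$ and on the matrix
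\[
W=W(R)=\begin{pmatrix}|R_1|^2&i\im(R_1\bar R_2)\\-i\im(R_1\bar R_2)&|R_2|^2\end{pmatrix},\qquad \det W=\big(\re R_1\bar R_2\big)^2 .
\]
Every nonnegative Hermitian matrix with imaginary off-diagonal entries is of this form.

Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For a minimizing $\xi$ put
\[
p=C^{-1}R,\qquad P_0=p^*p,\qquad P_1=p^*\sigma p,\qquad W_1=R^*\sigma R=2\re(R_1\bar R_2).
\]
The path $\xi$ moves in the potential $(P_0\cosh2\xi+P_1\sinh2\xi)/2$, and $\mu^4=P_0^2-P_1^2$. Integrating its equation of motion gives
\begin{equation}\label{dh}
2d_h=2P_0\re C_{12}+P_1\tr C=2\re(p^*\sigma R),\qquad d_h=\dot\xi(-t)-\dot\xi(t).
\end{equation}

\subsection{A Sign Rule}

\begin{lemma}\label{lem:sign}
Let $\delta\ne0$ and $R\ne0$, and let $\xi$ be minimizing. Then $\sgn W_1=\sgn d_h$. If $\mu=0$, then $W_1\ne0$. If $\mu\neq0$, then $2t<T_h$ in normalized time.
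\end{lemma}

\begin{proof}
The last statement follows from (i), as in Proposition \ref{prop:upper}, and from $\delta\ne0$. Put $c_1=p^*Cp>0$. The Cayley--Hamilton theorem gives $RR^*=c_1C-\det C\operatorname{adj}(pp^*)$. Hence
\[
|R|^2=c_1\tr C-P_0\det C,\qquad W_1=2c_1\re C_{12}+P_1\det C,
\]
and by (\ref{dh}),
\[
P_0W_1+P_1|R|^2=2c_1d_h .
\]
We also have $\re C_{12}=\int_0^t\sinh2\xi^+\cosh2\xi^-\,ds$.

\emph{Case 1: $\mu=1$ and $n\le0$.} By Proposition \ref{prop:add}, $P_1=\sinh2\xi_0=2nd_h$. So $P_0W_1=2d_h(c_1-n|R|^2)$ has the sign of $d_h$.

\emph{Case 2: $\mu=1$ and $n>0$.} Then $n(s)>0$ on $(0,t]$, and Proposition \ref{prop:add} gives $\dot\chi^+=-\sinh2\chi^+/(4n(s))$. Either $\chi^+\equiv0$, or $\chi^+$ keeps its sign and $|\chi^+|$ decreases strictly. So $\xi^+=\chi^+-\xi_0$ has the sign of $\xi_0$ on $[0,t)$. Therefore $\re C_{12}$, $P_1$ and $d_h$ all have the sign of $\xi_0$, and so does $W_1$.

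\emph{Case 3: $\mu=0$.} Then $P_1=\pm P_0\ne0$, and $\ddot\xi$ has the sign of $-P_1$. Since $\xi^+(\pm t)=0$, both $d_h$ and $\re C_{12}$ have the sign of $P_1$, and so does $W_1$.
\end{proof}

\subsection{The Cone}

Write $(X_0,W)\preceq(X_0',W')$ if
\[
W'-W\ge0\qquad\text{and}\qquad\big|4(X_0'-X_0)+\tr(W'-W)\big|\le2\sqrt{\det(W'-W)} .
\]

\begin{theorem}\label{thm:cone}
If $X_0,X_0'>0$ and $(X_0,W)\preceq(X_0',W')$, then $E_\eta(X_0,W)\le E_\eta(X_0',W')$.
\end{theorem}

\begin{proof}
By continuity we may add a small positive multiple of $I$ to both matrices. Then $W_1\ne0$ along the straight segment joining the two points. Along it choose $\delta>0$ and $R$ smoothly. It is enough to show that, at each point of the segment, $E_\eta$ is touched from above by a smooth function with nonnegative derivative.

Take a minimizing $\xi$ at this point, and adapt it to nearby values of $\delta$ by adding a linear function of $s$. The resulting energy touches $E_\eta$ from above. By the first variation formula its differential is
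\[
4n_0\,dX_0+2\re(p^*dR),\qquad n_0=\frac{\dot\xi(t)+\dot\xi(-t)}{2\sinh\delta}.
\]
Conservation of energy gives $\dot\xi(t)^2-\dot\xi(-t)^2=-P_1\sinh\delta$, that is,
\begin{equation}\label{cons}
P_1=2n_0d_h .
\end{equation}

A Hermitian matrix $P$ with imaginary off-diagonal entries satisfies
\[
P\sigma+\sigma P=(\tr P)\,\sigma,\qquad P\sigma P=(\det P)\,\sigma .
\]
Since $W_1\neq0$, the equation $PR=0$ forces $\tr P=\det P=0$, and so $P=0$. Thus $P\mapsto PR$ is a bijection onto the three-dimensional real space of vectors $p$ with $R^*p\in\R$. Hence $p=PR$ for such a matrix, and $2\re(p^*dR)=\tr(P\,dW)$.

By (\ref{dh}) we have $2d_h=W_1\tr P$, and $P_1=W_1\det P$. So (\ref{cons}) becomes
\[
\det P=n_0\tr P .
\]
Lemma \ref{lem:sign} shows that $\tr P>0$. Now $\det(P-n_0I)=n_0^2$ and $\tr P\cdot\tr(P-n_0I)=\tr(P^2)>0$, so $P-n_0I\ge0$.

For nonnegative $2\times2$ matrices, $\tr(AB)\ge2\sqrt{\det A\det B}$. Therefore the derivative along the segment equals
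\[
n_0\big(4(X_0'-X_0)+\tr(W'-W)\big)+\tr\big((P-n_0I)(W'-W)\big)\ge0 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:phase}
Let two regular segments have the same $a,b,t$ and the same function $\theta$, and let their values of $\alpha$ satisfy $\alpha_1^2\le\alpha_2^2$. If the first segment is a minimizer, then so is the second.
\end{corollary}

\begin{proof}
The segments have the same length and the same $\im z$, $\eta_0$, $A_1$, $A_2$, $X$ and $n$. Put $B_1=2(\cos\eta_0-nA_1)$ and $B_2=2(\sin\eta_0-nA_2)$. Then (\ref{R}) reads
\[
R=(A_1\cosh\xi_0-i\alpha B_2,\ \alpha B_1-iA_2\cosh\xi_0)^T,\qquad\cosh^2\xi_0=1+4n^2\alpha^2 .
\]
So $(X_0,W)$ is an affine function of $\alpha^2$, with derivative $(-1,W(R'))$, where
\[
R'=(2nA_1-iB_2,\ B_1-2inA_2)^T .
\]
The identity $(B_1+2nA_1)^2+(B_2+2nA_2)^2=4$ says that $\tr W(R')-4=-2\re(R_1'\bar R_2')$. Hence $(X_0,W)$ increases with $\alpha^2$ in the sense of $\preceq$. Apply Theorem \ref{thm:cone} and minimize over $\eta$. The second endpoint is then at least as far from $\mathrm{Id}$ as the first.
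\end{proof}

\section{Optimality of Extremal Trajectories}

\subsection{Odd Extremals}

Fix $\chi_1>0$. An \emph{odd extremal} is a segment with $\chi=\chi_*$, $\theta=\theta_*$, $b>0$, $2t<T_h$ and $\chi_*(t)=\chi_1$. It ends at $z=2(\chi_1+i\theta_1)$ and $R=(c,0)^T$, where $\theta_1=\theta_*(t)>0$. Denote its length by $L$, and put
\[
v=\dot\chi_*(t),\qquad N_h=\sinh\chi_1\cosh\chi_1,\qquad J_h=\int_0^t\dot\chi_*^2,\qquad\kappa_h=a(1+a),
\]
\[
w=\dot\theta_*(t),\qquad N_e=\omega^2\sin\theta_1\cos\theta_1,\qquad J_e=\int_0^t\dot\theta_*^2,\qquad\kappa_e=b(\omega^2-b).
\]
Let $\chi_a=\partial_a\chi_*(t)$ and $\theta_b=\partial_b\theta_*(t)$. Then
\begin{equation}\label{var}
2\kappa_h\chi_a=N_h+vJ_h,\qquad2\kappa_e\theta_b=N_e-wJ_e .
\end{equation}
Indeed, as functions of $t$, the expressions given by (\ref{var}) vanish at $0$ and solve the differentiated energy equations $2v\dot\chi_a+2N_h\chi_a=1$ and $2w\dot\theta_b+2N_e\theta_b=1$. To check this, use
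\begin{equation}\label{kap}
\kappa_h=N_h^2+v^2\cosh2\chi_1+v^4,\qquad\kappa_e=N_e^2+\omega^2w^2\cos2\theta_1-w^4 .
\end{equation}

We have $\theta_b>0$. If $w>0$, this follows from $\theta_b=\frac w2\int_0^t\dot\theta_*^{-2}$. If $w\le0$, then $\kappa_e>0$ and $N_e>0$, and it follows from (\ref{var}). The number $v\in\R$ determines $a$ and $t<\pi$. Hence $(v,\theta_1)\in\R\times(0,\infty)$ are smooth global coordinates on the set of odd extremals.

Put $\tau=-dv/\kappa_h$ and $Z=\int_0^t\cosh^2\chi_*=(1+a)t-J_h$. Since $\chi_1$ is fixed, (\ref{var}) gives
\[
dt=(N_h+vJ_h)\tau,\qquad a\,dt+\tfrac t2\,da=a(N_h-vZ)\tau .
\]
Define
\[
\mathcal G(\Theta)=a(N_h-vZ)+\Theta(N_h+vJ_h),\qquad\varpi=J_e\,db-2\kappa_e\,dt,
\]
\[
\Theta_1=\gamma+b-\frac{tw}{2\theta_b},\qquad\Theta_2=\gamma+b+\frac{t\kappa_e}{J_e}.
\]
From $L^2=4t^2(a+b+\gamma)$ we obtain two expressions for the differential of the length:
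\begin{equation}\label{dL}
\frac{dL^2}{8t}=\mathcal G(\Theta_1)\,\tau+\frac{t}{2\theta_b}\,d\theta_1=\mathcal G(\Theta_2)\,\tau+\frac t{2J_e}\,\varpi .
\end{equation}

The next lemma is the quantitative step of the proof. It compares the two pendulums.

\begin{lemma}\label{lem:key}
For every odd extremal, $\mathcal G(\Theta_1)>0$ and $\mathcal G(\Theta_2)>0$.
\end{lemma}

\begin{proof}
Define a continuous function $\Theta_*\ge2$ on $(0,\pi]$ by
\[
\Theta_*(u)=\frac{13}5\quad\text{for }u\le\frac{13\pi}{16},\qquad\Theta_*(u)=\frac{u}{u-\pi/2}\quad\text{for }u\ge\frac{13\pi}{16}.
\]
The function $u^2(\Theta_*(u)-\frac12)$ is increasing. On the second interval this amounts to $2u^2-\pi u-\pi^2/2>0$, which holds there. We show that $\mathcal G>0$ on $[0,\Theta_*(t)]$, and that $\Theta_1,\Theta_2$ lie in this interval.

\emph{Step 1: the first pendulum.} We have $N_h-vZ>0$. This is clear for $v\le0$. While $v>0$, the time derivative of $N_h-vZ$ along $\chi_*$ is $vX+N_hZ>0$. So $\mathcal G(0)>0$, and there is nothing more to prove if $v\ge0$.

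Let $v<0$, and put $A=a^{-1}\big(\int_0^tX-N_h/v\big)$ and $\vartheta=1/\Theta_*(t)$. Then
\[
\frac{\vartheta\,\mathcal G(\Theta_*(t))}{a|v|}=A(1+a\vartheta)-t(1-\vartheta).
\]
Along $\chi_*$, the derivative of $aA$ is $X-\cosh2\chi_*-N_h^2/v^2<0$. So $A$ is at least its value at $T_h/2$. By Jensen's inequality with the weight $\frac2\pi\sin^2\varphi$,
\[
A\ge\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{\sqrt{1+a\sin^2\varphi}}\ge\frac{\pi/2}{\sqrt{1+3a/4}}>\frac{\pi/2}{1+3a/8}.
\]
Since $\vartheta\ge5/13>3/8$ and $t(1-\vartheta)\le\pi/2$, we get $\mathcal G(\Theta_*(t))>0$. As $\mathcal G$ is affine, it is positive on the whole interval.

\emph{Step 2: the bound on $\Theta_2$.} We have $\Theta_2=\gamma+b\omega^2J_e^{-1}\int_0^t\cos^2\theta_*\ge0$. If $b\ge\omega^2$, then $b\cos^2\theta_*\le\dot\theta_*^2$, and so $\Theta_2\le1$.

Let $b<\omega^2$, and put $u=\omega t$ and $k'=\sqrt{1-k^2}$. Then
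\[
\Theta_2=\gamma+\omega^2\Theta,\qquad\Theta=\frac{\int_0^u\dn^2}{\int_0^u\cn^2}=\frac{u-k^2B}{u-B},\qquad B=\int_0^u\sn^2 .
\]
Pass to the amplitude $\varphi=\operatorname{am}u\le u<\pi$, and use $k'\le\dn\le1$. Since $\sin x/x>-3/13$ for all $x>0$,
\[
\Theta-1=\frac{k'^2B}{u-B}\le k'\,\frac{2\varphi-\sin2\varphi}{2\varphi+\sin2\varphi}\le\frac85k' .
\]
Thus $\Theta\le13/5$ and $1/\Theta\ge3/(3+5k')$. By the Cauchy--Schwarz inequality,
\[
B^2\le\frac\pi2\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{1-k^2\sin^2\varphi}=\frac{\pi^2}{2k'(1+k')}.
\]
Therefore
\[
u\Big(1-\frac1\Theta\Big)=B\Big(1-\frac{k^2}\Theta\Big)\le B\,\frac{k'(5+3k')}{3+5k'}\le\frac\pi2 .
\]
The last inequality follows from
\[
(1+k')(3+5k')^2-2k'(5+3k')^2=(1-k')^2(9+7k')\ge0 .
\]
Hence $\Theta\le\Theta_*(u)$. By the monotonicity of $u^2(\Theta_*-\frac12)$,
\[
\Theta_2-\tfrac12=\omega^2\big(\Theta-\tfrac12\big)\le\omega^2\big(\Theta_*(\omega t)-\tfrac12\big)\le\Theta_*(t)-\tfrac12 .
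\]

\emph{Step 3: the bound on $\Theta_1$.} If $w>0$, then $\Theta_1-\gamma$ is the mean of $Y$ with the weight $\dot\theta_*^{-2}$, so $0\le\Theta_1\le1$. If $w\le0$, then by (\ref{var})
\[
\Theta_1=\gamma+b+\frac{t\kappa_e|w|}{N_e+|w|J_e}\in[0,\Theta_2].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:front}
The pair $(c,\theta_1)\in(0,\infty)^2$ is a global coordinate system on the odd extremals, and $L(c,\theta_1)$ increases with $c$. In the strip $j\pi/2<\theta_1<(j+1)\pi/2$, the form $dL$ is a positive multiple of $dc+2\nu\,dY$. Along the level curves of $L$ in this strip,
\begin{equation}\label{curv}
\mathcal K:=\frac{d\nu}{dY}+2\nu^3\quad\text{has the sign }(-1)^j .
\end{equation}
\end{proposition}

\begin{proof}
We have $c=2\big((a+b+\gamma)t-J_h-J_e\big)$. The differentiated energy equations give $dJ_h=\frac t2da$ and $dJ_e=w\,d\theta_1+\frac t2db$. Hence
\[
dc+2w\,d\theta_1=\frac{dL^2}{4t},\qquad w\,d\theta_1=\nu\,dY .
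\]
By (\ref{dL}) and Lemma \ref{lem:key}, for fixed $\theta_1$ both $c$ and $L$ have negative derivative in $v$. As $v\to+\infty$ we have $t\to0$ and $c\to0$. For $v<0$, integration over the times at which $\chi_*\ge\chi_1$ gives $c\ge4|v|\tanh\chi_1$. So $c$ takes each positive value exactly once.

It remains to prove (\ref{curv}). Differentiate $m=2N_e/w$, and use $w\,dw=db/2-N_e\,d\theta_1$ together with (\ref{kap}) and (\ref{var}). For $w\ne0$ this gives
\[
dm-2w\,d\theta_1=\frac{2\kappa_e\,d\theta_1-N_e\,db}{w^3}=-\frac{\varpi}{w^2}.
\]
Multiplying by $-\nu^2$, we get $d\nu+2\nu^3dY=\varpi/(4N_e^2)$. By continuity this also holds for $w=0$. On a nonzero vector tangent to a level curve of $L$, (\ref{dL}) and Lemma \ref{lem:key} show that $\tau\neq0$, and that $\varpi$ and $d\theta_1$ both have the sign of $-\tau$. Finally, $dY/d\theta_1=2N_e$ has the sign $(-1)^j$.
\end{proof}

A regular segment has the same length, and the same $c$, $Y$ and $\nu$, as the odd extremal with the same $a,b,t$.

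If $j\ge1$, then automatically
\begin{equation}\label{adm}
(-1)^j(1+c\nu)>0 .
\end{equation}
For even $j$ this holds because $\nu>0$. For odd $j$ we have $\nu<0$ and $c+m>0$. Indeed, by Proposition \ref{prop:add}, $c+m=\int V$ for the segment with $\chi=\chi_*$ and $\theta(0)=\pi/2$.

\subsection{Case 1: $\alpha=0$}

\begin{proposition}\label{prop:case1}
A regular segment with $\alpha=0$ and $A_1A_2\ne0$ that satisfies (\ref{adm}) is a minimizer.
\end{proposition}

\begin{proof}
The endpoint has $R=(A_1,-iA_2)^T$ up to a unimodular factor, so $\re(R_1\bar R_2)=0$. Consider any minimizer to this point. By Lemma \ref{lem:sign} it is regular and has $\alpha=0$. So it has the same $j$, $|A_1|$, $|A_2|$, $Y_0$ and $\chi_1=|\re z|/2$ as the given segment.

The minimizer also satisfies (\ref{adm}). Only the case $j=0$ needs proof. Since $A_2=2\beta(1+c\nu)$, we have $1+c\nu\ne0$. If $1+c\nu<0$, then $\nu<0$, so $b<\omega^2$ and $T_e/2<2t<T_e$. Moreover $\Phi(2t)=c+m>0$. Thus $2t>T_*$, contrary to Proposition \ref{prop:upper}.

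For each of the two segments put $r=c\sin\eta_0\sgn A_2$. Then $|A_2|-r=2\beta\sgn A_2$, and Proposition \ref{prop:add} gives
\begin{equation}\label{curve}
c=\sqrt{A_1^2+r^2},\qquad Y=Y_0+\tfrac14(|A_2|-r)^2,
\end{equation}
\begin{equation}\label{crit}
\psi:=\frac rc-\nu\,(|A_2|-r)=0 .
\end{equation}
Let $I$ be the interval of those $r$ for which $(-1)^j(|A_2|-r)>0$ and $Y<\omega^2$. On $I$, (\ref{curve}) defines a curve in the $j$-th strip of Proposition \ref{prop:front}. Along this curve $\nu$ and $\psi$ are functions of $r$, and $dL/dr$ is a positive multiple of $\psi$. At a zero of $\psi$ we have $1+c\nu=|A_2|/(|A_2|-r)$. By (\ref{adm}), both segments therefore give zeros of $\psi$ in $I$.

At any zero of $\psi$ in $I$ the curve is tangent to a level curve of $L$. So $d\nu/dr=-(\mathcal K-2\nu^3)(|A_2|-r)/2$, and
\[
\frac{d\psi}{dr}=\frac{A_1^2}{c^3}(1+c\nu)+\frac{\mathcal K}2(|A_2|-r)^2 .
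\]
Both terms have the sign $(-1)^j$. Hence $\psi$ has only one zero in $I$, and the two segments have the same length.
\end{proof}

\subsection{Case 2: $\Phi=0$}

\begin{proposition}\label{prop:case2}
A regular segment with $j=0$, $\nu<0$, $\lambda:=c+m>0$ and $\Phi=0$ is a minimizer.
\end{proposition}

\begin{proof}
Here $b<\omega^2$. Let $q$ be the endpoint, let $\chi_1=\chi_*(t)$ and $\theta_1=\theta_*(t)$, and write $\langle R\rangle=|R_1|^2-|R_2|^2$.

\emph{Step 1: an invariant.} For any regular segment with $\nu\ne0$, (\ref{R}) can be written as $R=\varrho\cos\eta_0+i\varrho'\sin\eta_0$, where
\[
\varrho=(c\cosh\xi_0,\ 2\alpha-c\sinh\xi_0)^T,\qquad\varrho'=(\lambda\sinh\xi_0-2\alpha,\ -\lambda\cosh\xi_0)^T,\qquad\lambda=c+m .
\]
The vector $\varrho$ is the value of $R$ after $\theta$ is replaced by $\theta_*$. Direct computation gives
\[
\varrho'_1\varrho_2-\varrho_1\varrho'_2=\hat c^2-d_h^2+m\hat c,\qquad\langle\varrho\rangle=\hat c^2-d_h^2,\qquad\langle\varrho'\rangle=d_h^2-(\hat c+m)^2 .
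\]
Suppose that $\hat c^2-d_h^2+m\hat c=0$, as is the case when $\Phi=0$. Then $R$ is a complex multiple of $\varrho$, and $\langle\varrho'\rangle=\langle\varrho\rangle-m^2$. Since $m\sin\eta_0=2\beta$,
\begin{equation}\label{inv}
\langle R\rangle-4Y_0=\langle\varrho\rangle-4Y,\qquad\langle\varrho\rangle=-m\hat c .
\end{equation}
From now on $\varrho,\lambda,m,c,\hat c,d_h,\alpha,X,Y$ refer to the given segment. It has $\langle\varrho\rangle>0$. It also has $R\ne0$, because $\cos\eta_0\ne0$.

\emph{Step 2: passage to odd $\eta$.} We claim that there are $r>0$, $\tilde\theta\in(0,\pi/2)$ and a curve of length $\dist(\mathrm{Id},q)$ with the following properties. Its path $\eta$ is odd, with $\eta(t)=\tilde\theta$. Its endpoint has the same $X_0$ as $q$, and $R=r\varrho$ up to a unimodular factor. Finally, $\tilde Y=\omega^2\sin^2\tilde\theta$ satisfies
\begin{equation}\label{line}
4\tilde Y=4Y+(r^2-1)\langle\varrho\rangle .
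\end{equation}

Take a minimizer to $q$. If its $\eta$ is odd, it has these properties by (\ref{inv}), after applying (iv) if necessary. This covers the case $\mu=0$. It also covers the case $d_e=0$. Indeed, then $\sin^2\theta(t)=\sin^2\theta(-t)$, and since $\im z\notin\pi\Z$ we get $\theta(t)+\theta(-t)\in\pi\Z$. So $\theta^+$ is constant, by uniqueness for (\ref{pend}).

In the remaining case the minimizer is regular and has $d_e\ne0$. Since $\im(R_1\bar R_2)=0$, the bracket in (\ref{Im}) vanishes for it. So Step 1 applies to the minimizer as well. Replace its $\theta$ by its $\theta_*$. The length does not change, and the new $R$ is proportional to $\varrho$. Equation (\ref{inv}), applied to both segments, gives (\ref{line}).

\emph{Step 3: an elementary estimate.} Regard $\tilde Y$ as the function of $r$ given by (\ref{line}), and put
\[
\tilde c^{\,2}=r^2\varrho_1^2-(2\alpha-r\varrho_2)^2,\qquad l=c+\hat c\,(r-1).
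\]
At $r=1$ we have $\tilde c=l=c$. Since $\langle\varrho\rangle+2\alpha\varrho_2=c\hat c$ and $\langle\varrho\rangle=-m\hat c$, we have $2\alpha\varrho_2=\lambda\hat c$. Therefore
\[
l^2-\tilde c^{\,2}=d_h^2(r-1)^2,\qquad\tilde c^{\,2}-2\lambda l+\lambda^2=4\tilde Y+m^2-4Y .
\]
Also $m^2=4Y(\omega^2-Y)/(b-Y)>4Y$.

The numbers $r>0$ with $\tilde Y\ge0$ form an interval containing $1$. Wherever $\tilde c>\lambda$ and $l>0$ on this interval, we have $l\ge\tilde c$, and so
\[
(\tilde c-\lambda)^2\ge4\tilde Y+m^2-4Y\ge m^2-4Y>0 .
\]
The two conditions hold at $r=1$, so by continuity they hold on the whole interval. Thus $\tilde c$ is real, and
\begin{equation}\label{g}
\tilde c\ge g(\tilde Y),\qquad g(Y')=\lambda+\sqrt{4Y'+m^2-4Y}.
\end{equation}

\emph{Step 4: reduction to an odd extremal.} We have
\[
\big(X,\ \operatorname{diag}(\tilde c^{\,2},0)\big)\preceq\big(X-\alpha^2,\ W(r\varrho)\big).
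\]
Indeed, with $u=r\varrho_2$ the difference of the matrices is $\operatorname{diag}((2\alpha-u)^2,u^2)$, and
\[
-4\alpha^2+(2\alpha-u)^2+u^2=2u(u-2\alpha).
\]
By Theorem \ref{thm:cone} and Step 2, $\dist(\mathrm{Id},q)$ is at least the least length of a curve with odd $\eta$ that ends at $z=2(\chi_1+i\tilde\theta)$, $R=(\tilde c,0)^T$.

This least length is attained. For a curve that attains it, $C$ and $p$ are real, so $V$ is even in $\eta$. The Euler--Lagrange expression for $\eta$ is then odd and orthogonal to all odd variations, so it vanishes. Thus the curve is a geodesic. By Lemma \ref{lem:sign} it is regular and has $\alpha=0$. Since $\eta$ is odd, $d_e=0$. Now (\ref{R}), with $R_1\ne0$ and $R_2=0$, gives $\beta=0$ and $\sin\eta_0=0$. So the curve is an odd extremal. By (\ref{g}) and Proposition \ref{prop:front},
\[
\dist(\mathrm{Id},q)\ge L(\tilde c,\tilde\theta)\ge L(g(\tilde Y),\tilde\theta).
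\]

\emph{Step 5: the minimum of $L$ on the curve $c=g(Y')$.} Along this curve in the strip $j=0$, the derivative of $L$ with respect to $Y'\in(0,\omega^2)$ is a positive multiple of $\nu+1/(g-\lambda)$. This function vanishes at $Y'=Y$, where $g=c$. At each of its zeros the curve is tangent to a level curve of $L$, and the derivative of the function is
\[
\frac{d\nu}{dY}-\frac{2}{(g-\lambda)^3}=\mathcal K>0 .
\]
So $Y'=Y$ is the only critical point, and it is the global minimum. Hence $\dist(\mathrm{Id},q)\ge L(c,\theta_1)$, which is the length of the given segment.
\end{proof}

\section{Cut Time and Optimal Synthesis}

\subsection{The Cut Time}

For a unit speed geodesic starting at $\mathrm{Id}$, let $t_\pi\in(0,+\infty]$ be the first time at which its lift to $\tG$ has $|\im z|=\pi$.

\begin{theorem}\label{thm:main}
Let $\omega\in[0,1]$, and consider a unit speed geodesic of problem (\ref{problem}). Let $T_h$ be the period (\ref{Th}). If $b<\omega^2$, let $T_*$ be the zero of (\ref{Phi}) in $(T_e/2,T_e)$; if there is no such zero, or if $b\ge\omega^2$, let $T_*=+\infty$.
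\begin{enumerate}
\item[(1)] On $\tG$, the cut time is
\[
t_{\rm cut}=\frac{\min(T_h,T_*)}{\mu}\quad\text{if }\mu\ne0,\qquad t_{\rm cut}=+\infty\quad\text{if }\mu=0 .
\]
\item[(2)] On $G=\mathrm{SE}(2,\C)$, the cut time is the smaller of this number and $t_\pi$.
\end{enumerate}
By Proposition \ref{prop:class}, this covers all left-invariant Hermitian metrics, sub-Riemannian and Riemannian, on both groups.
\end{theorem}

\begin{proof}
(1) First let $\omega>0$. The upper bound is Proposition \ref{prop:upper}. For the lower bound, take a segment with $\mu\ne0$ and $2t<\min(T_h,T_*)$.

This condition is open. Indeed, given $2t<T_h$, it says that $b\ge\omega^2$, or $\nu>0$, or $1+\nu(\hat c-d_h^2/\hat c)>0$, and moreover $T_e\to\infty$ as $b\uparrow\omega^2$. Limits of minimizers are minimizers. So we may assume that the segment is regular, with $d_e\ne0$ and $1+c\nu\ne0$, since these conditions fail only on zero sets of nontrivial analytic functions. Then $A_1A_2\ne0$.

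Suppose that (\ref{adm}) holds. Replace $\chi$ by $\chi_*$. The new segment is a minimizer by Proposition \ref{prop:case1}. The given segment is then a minimizer by Corollary \ref{cor:phase}.

Suppose that (\ref{adm}) fails. Then $j=0$, $\nu<0$ and $\lambda=c+m>0$. Since $2t<T_*$, we have $\Phi<0$. When the phase of $\chi$ varies, the quantity
\[
\hat c\,\Phi=c\lambda+4\alpha^2\big(n(2c+m)-1\big)
\]
is affine in $\alpha^2$, and it is positive at $\alpha=0$. So there is a phase with smaller $\alpha^2$ at which $\Phi=0$. That segment is regular, and it is a minimizer by Proposition \ref{prop:case2}. Corollary \ref{cor:phase} again shows that the given segment is a minimizer.

A unit speed geodesic with $\mu=0$ is a limit of unit speed geodesics with $\mu\to0$. For these $\mu^2a\le1$, so
\[
\frac{T_h}\mu\ge4\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\mu^2+\sin^2\varphi}}\to\infty,\qquad\frac{T_*}\mu>\frac\pi\mu\to\infty .
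\]
Hence it is minimizing for all time.

Now let $\omega=0$. The proof of the bound $T\le T_h$ in Proposition \ref{prop:upper} applies without change. For the lower bound let $\omega\to0$. The distances and the geodesics converge, and $T_*>\pi/\omega\to\infty$.

(2) Formula (\ref{E}) also holds without the centering translation, with $R=(y,x)^T$. Let a curve in $\tG$ end at $(x,y,z)$ with $\im z\ge\pi$; the case $\im z\le-\pi$ is symmetric. Choose an initial interval $[s_0,s_1]$ with $\eta(s_1)=\eta(s_0)+\pi$. Replace $\eta(s)$ by $\eta(s_0+s_1-s)-\pi$ on this interval, and by $\eta(s)-2\pi$ after it. The matrix $C$ and the energy do not change, and the new endpoint is $(x,y,z-2\pi i)$.

So the distance to a point of $G$ equals the distance in $\tG$ to any of its lifts with $|\im z|\le\pi$. Up to the time $t_\pi$, a geodesic is therefore minimizing in $G$ exactly when it is minimizing in $\tG$. If $t_\pi$ is finite, then $\dot\eta$ never vanishes. Beyond $t_\pi$ the construction above gives a curve in $G$ with the same endpoints and length, and with a corner. So the geodesic is not minimizing beyond $t_\pi$.
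\end{proof}

\subsection{Cut Locus and Metric Lines}

\begin{corollary}\label{cor:locus}
\begin{enumerate}
\item[(1)] The cut locus of $\tG$ is contained in $\{\re z=0\}\cup\{\im(R_1\bar R_2)=0\}$. If $\omega\le1/2$, it is contained in $\{\re z=0\}$. For $G$ one adds the hypersurface $\{\im z\equiv\pi\bmod 2\pi\}$.
\item[(2)] Each point $q\ne\mathrm{Id}$ outside the cut locus is the endpoint of exactly one geodesic arc from $\mathrm{Id}$ that is shorter than its cut time. This arc is the unique minimizer to $q$.
\item[(3)] The geodesics that are minimizing on the whole real line are, on $\tG$, those with $\mu=0$. On $G$ they are those with $\mu=0$ and constant $\im z$.
\end{enumerate}
\end{corollary}

\begin{proof}
At the normalized time $T_h$ we have $\re z=0$. At $T_*$ we have $\im(R_1\bar R_2)=0$, by (\ref{Im}) if $b>0$ and by (\ref{R}) if $b=0$. If $\omega\le1/2$, then $T_*>2\pi\ge T_h$. This proves (1). A minimizer to a point outside the cut locus is a proper initial arc of a longer minimizer, which gives (2). Statement (3) follows from Theorem \ref{thm:main}, because $\mu$ is constant along a geodesic.
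\end{proof}

\subsection{The Two Real Forms}

Let $\omega=1$. We compare Theorem \ref{thm:main} with the known cut times on the two real subgroups.

The geodesics of $\mathrm{SE}(2)$ with $\mu\ne0$ have $\chi\equiv0$, so $T_h=2\pi$. With $u=T/2$, the equation $\Phi=0$ becomes
\[
\cn u\,\big(\mathrm E(u)-u\big)-\dn u\,\sn u=0,\qquad\mathrm E(u)=\int_0^u\dn^2 .
\]
This is the Maxwell equation of \cite{MS}. By \cite{S1}, the cut time in $\mathrm{SE}(2)$ is $\min(T_*/\mu,t_\pi)$. So the cut time of such a geodesic in $G$ is the smaller of its cut time in $\mathrm{SE}(2)$ and $2\pi/\mu$.

The geodesics of $\mathrm{SH}(2)$ with $\mu\ne0$ have $\theta\equiv\pi/2$ or $\theta\equiv0$. By \cite{BSB2}, their cut time in $\mathrm{SH}(2)$ is $T_h/\mu$. Those with $\theta\equiv\pi/2$ have $T_*=+\infty$, and so they keep this cut time in $G$. For those with $\theta\equiv0$ and small $a>0$,
\[
\Phi(T_h)=\int_0^{T_h}\sinh^2\chi+2\tan\frac{T_h}2=\pi a-\frac{\pi a}2+O(a^2)>0 .
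\]
Hence $T_*<T_h$, and they lose optimality in $G$ strictly earlier than in $\mathrm{SH}(2)$. In particular, neither real form is isometrically embedded in $G$, although the geodesics of both are geodesics of $G$.

\section{Future Work}

We have not computed the conjugate locus, or the number of minimizers at each point of the cut locus. Left-invariant metrics on $G$ that are not Hermitian remain open. It is natural to ask whether a similar separation of variables holds for Hermitian contact structures on $\mathrm{SL}(2,\C)$, whose real forms are $\mathrm{SU}(2)$ and $\mathrm{SL}(2,\R)$. Since Theorem \ref{thm:cone} holds for an arbitrary path $\eta$, it may also be useful in other problems that contain the $\mathrm{SH}(2)$ pendulum as a separated part.

\section{Conclusion}

The analogy between the sub-Riemannian problems on $\mathrm{SH}(2)$ and $\mathrm{SE}(2)$ noted in \cite{BSB1} has a precise explanation. Their Hamiltonian systems are the two separated parts of one system on the common complexification $\mathrm{SE}(2,\C)$. For every left-invariant Hermitian metric on this group and on its universal cover, geodesics lose optimality only at the times produced by reflections of the two parts. These are the period of the first pendulum, the root of equation (\ref{Phi}), and, on the group itself, the time of a half-turn.

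\end{document}
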